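\documentclass[english]{llncs}

\usepackage{amsmath, amssymb, amsfonts}
\usepackage[inline]{enumitem}
\usepackage{hyperref}

\newcommand{\mbf}[1]{\mathbf{#1}}
\newcommand{\mbb}[1]{\mathbb{#1}}
\newcommand{\mcf}[1]{\mathcal{#1}}
\newenvironment{cpf}{\begin{trivlist} \item[] {\em Proof of Claim.}}{\hspace*{\stretch{1}} $\diamond$ \end{trivlist}}

\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\law}{law}

\title{Extended formulations for the integer hull of \texorpdfstring{$\Delta$}{Delta}-modular polyhedra: a dichotomy for minor-closed classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle
\thispagestyle{plain}

\begin{abstract}
Paat, Walsh, and Xu construct compact extended formulations for the integer hull of $\{\mbf{x}\in\mbb{R}^n:\mbf{A}\mbf{x}\le\mbf{b}\}$ when $\mbf{A}$ is strictly $\Delta$-modular, its row matroid is cographic, and the polyhedron is a translated cone.
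We determine what a hypothesis on the row matroid can achieve by itself.
For each fixed $\Delta\ge2$, a minor-closed class of row matroids guarantees polynomial-size extended formulations for all $\Delta$-modular $\mbf{A}$ and all $\mbf{b}$ if and only if it omits the matroid of some planar graph.
Every other class requires size $2^{\Omega(\sqrt n)}$.
Our formulations rest on a description of an arbitrary integer hull by linear equations and $\Delta$ corner polyhedra, whose moduli are polynomial in $\Delta$ and the number of rows.
The lower bound holds for perfect matchings of a planar grid under one congruency constraint.
\end{abstract}

\section{Introduction}

Let $\mbf{A}\in\mbb{Z}^{m\times n}$ have rank $n$, let $\mbf{b}\in\mbb{Z}^m$, and write
\[
\mcf{P}(\mbf{A},\mbf{b}):=\{\mbf{x}\in\mbb{R}^n:\mbf{A}\mbf{x}\le\mbf{b}\}
\quad\text{and}\quad
\mcf{P}_I(\mbf{A},\mbf{b}):=\conv(\mcf{P}(\mbf{A},\mbf{b})\cap\mbb{Z}^n).
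\]
The matrix $\mbf{A}$ is {\bf $\Delta$-modular} if its $n\times n$ subdeterminants lie in $[-\Delta,\Delta]$, and it is {\bf strictly $\Delta$-modular} if they lie in $\{0,\pm\Delta\}$.
A well-known conjecture asserts that one can optimize over the integer hull $\mcf{P}_I(\mbf{A},\mbf{b})$ in polynomial time when $\Delta$ is fixed.
Artmann et al.~\cite{AWZ2017} prove this for $\Delta=2$; for progress on larger $\Delta$, see, e.g.,~\cite{AFJKSWY2025,FJWY2021,NNSZ2023}.

One way to solve a family of integer programs is to write them as small linear programs.
An {\bf extended formulation} of a polyhedron is a linear system, possibly with additional variables, whose solution set projects onto the polyhedron.
Its {\bf size} is the number of inequalities.
Conforti et al.~\cite{CFHW2022} give formulations of quadratic size for the stable set polytopes of graphs without two disjoint odd cycles, which are integer hulls with $\Delta\le2$.
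Paat, Walsh, and Xu~\cite{PWX2023} trace a central case of that result to a property of the {\bf row matroid} $M(\mbf{A}^\top)$.
For fixed $\Delta$, they construct an extended formulation of $\mcf{P}_I(\mbf{A},\mbf{b})$ of size in $O(n^\Delta)$ under three conditions:
\begin{enumerate}[label=(C\arabic*), leftmargin=*]
\item\label{C1} $\mbf{A}$ is strictly $\Delta$-modular;
\item\label{C2} the row matroid is cographic;
\item\label{C3} $\mbf{b}$ lies in the column span of $\mbf{A}$, i.e., $\mcf{P}(\mbf{A},\mbf{b})$ is a translated cone.
\end{enumerate}
They ask how much further the theorem extends.
Using examples of Cevallos et al.~\cite{CWZ2018} and Jia et al.~\cite{JSY2023}, they also show that neither \ref{C2} nor \ref{C3} can simply be deleted.

Condition~\ref{C3} is severe, as it excludes every polytope with more than one point.
The conjecture, on the other hand, involves neither \ref{C1} nor \ref{C3}.
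It is therefore natural to ask which hypotheses on the row matroid yield compact formulations for all $\Delta$-modular matrices and all right-hand sides.
In this paper, we answer this question for every hypothesis that, like \ref{C2}, is closed under taking minors.

\section{Results}

Our main result says that planar graphs are the only obstruction.
We write $M(H)$ for the graphic matroid of a graph $H$.

\begin{theorem}\label{thmMain}
Fix an integer $\Delta\ge2$ and a minor-closed class $\mcf{M}$ of matroids.
\begin{enumerate}[label=(\roman*), leftmargin=*]
\item Suppose that $M(H)\notin\mcf{M}$ for some planar graph $H$.
For every $\Delta$-modular $\mbf{A}\in\mbb{Z}^{m\times n}$ with $M(\mbf{A}^\top)\in\mcf{M}$ and every $\mbf{b}\in\mbb{Z}^m$, one can construct in polynomial time an extended formulation of $\mcf{P}_I(\mbf{A},\mbf{b})$ whose size is polynomial in $n$.
\item Suppose that $M(H)\in\mcf{M}$ for every planar graph $H$.
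For infinitely many $n$, there are a strictly $\Delta$-modular $\mbf{A}\in\mbb{Z}^{m\times n}$ with $M(\mbf{A}^\top)\in\mcf{M}$ and a vector $\mbf{b}\in\{0,1\}^m$ such that every extended formulation of $\mcf{P}_I(\mbf{A},\mbf{b})$ has size $2^{\Omega(\sqrt n)}$.
\end{enumerate}
\end{theorem}

Part \emph{(i)} follows from the grid theorem for matroids~\cite{GGW2007} and the next bound, in which $\Delta$ need not be fixed.

\begin{theorem}\label{thmWidth}
Let $\mbf{A}\in\mbb{Z}^{m\times n}$ be $\Delta$-modular and let $M(\mbf{A}^\top)$ have branch-width at most $k$.
For every $\mbf{b}\in\mbb{Z}^m$, the polyhedron $\mcf{P}_I(\mbf{A},\mbf{b})$ has an extended formulation of size $(2m\Delta)^{O(k)}$.
For fixed $k$, it can be constructed in time polynomial in $\Delta$ and the input size.
\end{theorem}

The point of Theorem~\ref{thmWidth} is that the size does not depend on $\mbf{b}$.
Dynamic programming gives algorithms and formulations for instances of small width~\cite{BM2018,CG2007,KK2015,MRC1990}, but the number of states grows with the range of the variables.
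An algorithm can first shrink these ranges to a box around an optimal vertex of $\mcf{P}(\mbf{A},\mbf{b})$, using the proximity theorem of Cook et al.~\cite{CGST1986}.
A formulation must serve all objectives at once, and there can be exponentially many such boxes.

We handle all of the boxes together by reducing modulo a small number.
Set $\Lambda:=\mbf{A}\mbb{Z}^n$ and $W:=\Span(\mbf{A})$.
For a positive integer $K$, define
\[
\begin{array}{r@{\ }c@{\ }l@{\qquad}r@{\ }c@{\ }l}
\mcf{R}&:=&(\mbf{b}+\Lambda)\cap\mbb{Z}^m_+, & \mcf{Q}(\mbf{A},\mbf{b})&:=&\conv\mcf{R},\\[.1cm]
\mcf{R}_K&:=&(\mbf{b}+\Lambda+K\mbb{Z}^m)\cap\mbb{Z}^m_+, & \mcf{Q}_K(\mbf{A},\mbf{b})&:=&\conv\mcf{R}_K.
\end{array}
\]
The injective affine map $\mbf{x}\mapsto\mbf{b}-\mbf{A}\mbf{x}$ sends $\mcf{P}_I(\mbf{A},\mbf{b})$ onto $\mcf{Q}(\mbf{A},\mbf{b})$, so we may work with the latter, as in~\cite{CFHW2022,PWX2023}.
The relaxation $\mcf{Q}_K(\mbf{A},\mbf{b})$ is a {\bf corner polyhedron} in the sense of Gomory~\cite{G1969}.
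The next result makes no assumption on the row matroid.

\begin{theorem}\label{thmCorner}
Let $\mbf{A}\in\mbb{Z}^{m\times n}$ be $\Delta$-modular, let $\mbf{b}\in\mbb{Z}^m$, and set $L:=8(m\Delta)^5$.
Then
\[
\mcf{Q}(\mbf{A},\mbf{b})=(\mbf{b}+W)\cap\bigcap_{q=1}^{\Delta}\mcf{Q}_{qL}(\mbf{A},\mbf{b}).
\]
\end{theorem}

A corner polyhedron is affinely equivalent to the integer hull of a translated simplicial cone.
Thus, Theorem~\ref{thmCorner} restores \ref{C3} at the price of additional congruences.
The idea of closing a duality gap by enlarging the group in Gomory's relaxation goes back to Bell and Shapiro~\cite{BS1977}.
More recently, Eisenbrand and Rothvoss~\cite{ER2025}, following Cslovjecsek et al.~\cite{CKLPP2024}, show that the integer hull depends linearly on $\mbf{b}$ within each residue class of a triply exponential modulus.
For our purposes, it is essential that the moduli are polynomial and independent of $\mbf{b}$.

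We turn to part \emph{(ii)} of Theorem~\ref{thmMain}.
Let $G_N$ be the $N\times N$ grid graph.
Obtain $G_N^\Delta$ by replacing each edge $e$ with $\Delta$ parallel edges $(e,t)$, one for each {\bf label} $t\in\mbb{Z}_\Delta:=\mbb{Z}/\Delta\mbb{Z}$.
Let $\mcf{S}_N^\Delta$ be the convex hull of the characteristic vectors of those perfect matchings of $G_N^\Delta$ whose labels sum to $1$.

\begin{theorem}\label{thmGrid}
Fix $\Delta\ge2$, and let $N$ be a multiple of $2(2\Delta+1)$.
Every extended formulation of $\mcf{S}_N^\Delta$ has size $2^{\Omega(N)}$.
\end{theorem}

The closest earlier result is that of Jia et al.~\cite{JSY2023}, who treat $\Delta=2$ on complete bipartite graphs; see~\cite{NNZ2026} for more on that polytope.
Their examples do not lie in any proper minor-closed class of graphs.
Theorem~\ref{thmGrid} shows that \ref{C3} is needed in~\cite{PWX2023} even for planar graphs, and for every $\Delta\ge2$.

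Our proof uses the labelling inequalities of~\cite{JSY2023}, and it compares entries of zero, small, and larger slack as Rothvoss~\cite{R2017} does.
We condition on random product sets and then bound mutual information, following Braun and Pokutta~\cite{BP2015} and especially G\"o\"os et al.~\cite{GJW2018}.
The new step is Lemma~\ref{lemTransport}, which replaces the symmetry of the complete graph.
It changes a labelling along an entire line of the grid in a constant number of rounds of local moves.

We record two consequences.
The first is a counterpart, with supplies and capacities, of the lemma on uncapacitated circulations in~\cite{PWX2023}.

\begin{corollary}\label{corFlows}
Let $H$ be a directed graph with $m$ arcs and treewidth at most $k$, where $k\ge1$.
Give each arc $a$ a label $\gamma_a$ in an abelian group of order $\Delta$.
For arbitrary integer supplies and arc bounds, the convex hull of the integer flows $\mbf{z}$ with a prescribed value of $\sum_a z_a\gamma_a$ has an extended formulation of size $(2m\Delta)^{O(k)}$.
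\end{corollary}

The second contrasts with Barahona's compact formulation of the perfect matching polytope of a planar graph~\cite{B1993}.

\begin{corollary}\label{corExact}
For infinitely many $\nu$, there are a simple planar bipartite graph on $\nu$ nodes with red and blue edges and an integer $t$ such that every extended formulation of the convex hull of the perfect matchings with exactly $t$ red edges has size $2^{\Omega(\sqrt\nu)}$.
\end{corollary}

We prove the upper bounds in Sections~\ref{secUpperLemmas} and~\ref{secUpper} and the lower bound in Sections~\ref{secLowerLemmas} and~\ref{secLower}.
Theorem~\ref{thmMain} and the corollaries follow in Section~\ref{secMain}.
Section~\ref{secNecessity} discusses the limits of the bounds.

\section{Preliminaries and notation}

Throughout, $\mbf{A}$ has rank $n\ge1$, and $[m]:=\{1,\dotsc,m\}$.
For $X\subseteq[m]$, we write $\mbf{A}_X$ and $\mbf{y}_X$ for the restrictions of $\mbf{A}$ and $\mbf{y}\in\mbb{R}^m$ to the rows in $X$, and we set $\overline{X}:=[m]\setminus X$.
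A {\bf basis} is a set $B\subseteq[m]$ for which $\mbf{A}_B$ is square and invertible.
Unit vectors are denoted by $\mbf{e}_i$ and characteristic vectors by $\chi^X$.

We refer to~\cite{Oxley} for matroid theory.
The connectivity function of $M(\mbf{A}^\top)$ is $\lambda(X):=\rank(\mbf{A}_X)+\rank(\mbf{A}_{\overline X})-n$.
A {\bf branch decomposition} is a rooted binary tree with leaf set $[m]$, and we identify each node with the set $X$ of leaves below it.
Its {\bf width} is the maximum of $\lambda(X)+1$ over its nodes.
The {\bf branch-width} is the least width of a branch decomposition.

\begin{theorem}[Geelen, Gerards, and Whittle~\cite{GGW2007}]\label{thmGGW}
For each finite field $\mbb{F}$ and planar graph $H$, there is an integer $k$ such that every $\mbb{F}$-representable matroid without an $M(H)$-minor has branch-width at most $k$.
\end{theorem}

A nonzero vector in a subspace of $\mbb{R}^m$ is {\bf elementary} if its support is inclusion-wise minimal.
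Every vector $\mbf{v}$ of the subspace has a {\bf conformal decomposition}: it is a nonnegative combination of at most $m$ elementary vectors whose nonzero entries have the same signs as the corresponding entries of $\mbf{v}$.
For this and other standard polyhedral facts, see~\cite{AS1986}.

\begin{lemma}\label{lemCramer}
Let $\mbf{A}$ be $\Delta$-modular, let $B$ be a basis, and set $q:=|\det\mbf{A}_B|$.
\begin{enumerate}[label=(\alph*), leftmargin=*]
\item We have $q\mbb{Z}^B\subseteq\mbf{A}_B\mbb{Z}^n$, and $q\mbf{A}\mbf{A}_B^{-1}$ has integer entries in $[-\Delta,\Delta]$.
\item If $\mbf{v}\in W+K\mbb{Z}^m$, then $\mbf{v}-\mbf{A}\mbf{A}_B^{-1}\mbf{v}_B\in\frac Kq\mbb{Z}^m$.
\item Each elementary vector of $W$ has a positive multiple in $\Lambda\cap[-\Delta,\Delta]^m$, and each elementary vector of $W^\perp$ has one in $\mbb{Z}^m\cap[-\Delta,\Delta]^m$.
\end{enumerate}
\end{lemma}
\begin{proof}
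Part (a) is Cramer's rule.
The linear map in (b) vanishes on $W$, and its matrix has entries in $\frac1q\mbb{Z}$.
For (c), an elementary vector of $W$ is proportional to a column of $|\det\mbf{A}_{B'}|\,\mbf{A}\mbf{A}_{B'}^{-1}$ for some basis $B'$, and these columns lie in $\Lambda$.
An elementary vector of $W^\perp$ is proportional to the linear dependence between some basis $B'$ and one further row.
After scaling by $|\det\mbf{A}_{B'}|$, its coefficients are subdeterminants of $\mbf{A}$, up to sign.
\qed
\end{proof}

We always scale elementary vectors as in Lemma~\ref{lemCramer}(c).
The lower bound uses two standard facts.

\begin{lemma}[Yannakakis~\cite{Y1991}]\label{lemYan}
Suppose that a polytope has an extended formulation of size $\rho-1$.
There are nonnegative functions $\alpha_1,\dotsc,\alpha_\rho$ of its points and $\beta_1,\dotsc,\beta_\rho$ of its valid inequalities such that the slack of each point in each valid inequality equals $\sum_{\omega=1}^\rho\alpha_\omega\beta_\omega$.
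\end{lemma}

\begin{lemma}\label{lemInfo}
Let $Z_1,\dotsc,Z_t$ be independent random variables with finite ranges, and let $\omega$ be a random variable on the same space with values in $[\rho]$.
Then $\sum_{i=1}^t\mbb{E}\,\|\law(\omega\mid Z_i)-\law(\omega)\|_1^2\le2\ln\rho$.
\end{lemma}
\begin{proof}
By Pinsker's inequality, the $i$th term is at most twice the mutual information $I(\omega;Z_i)$.
Independence gives $\sum_iI(\omega;Z_i)\le I(\omega;Z_1,\dotsc,Z_t)\le\ln\rho$; see~\cite{CT2006}.
\qed
\end{proof}

\section{Lemmas for Theorems~\ref{thmWidth} and~\ref{thmCorner}}\label{secUpperLemmas}

We first treat Theorem~\ref{thmCorner} when $\mbf{b}+W$ contains a small nonnegative point.
After a reduction, each entry of a point of $\mcf{R}_K$ is either small or comparable to the modulus.
If all entries are small, then the point lies in $\mcf{R}$.
Otherwise, one large entry costs enough to pay for repairing the point.

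\begin{lemma}\label{lemSmall}
Let $\mbf{A}\in\mbb{Z}^{m\times n}$ be $\Delta$-modular, let $\mbf{b}\in\mbb{Z}^m$, let $u\ge m\Delta$ be an integer, and set $L:=8u^5$.
Suppose that $\mbf{b}+W$ contains a point $\mbf{y}^\circ\in[0,u]^m$.
Let $\mbf{c}^\top\mbf{y}\ge\delta$ be valid for $\mcf{R}$, and suppose that $\mbf{c}^\top\mbf{g}\ge0$ for all $\mbf{g}\in\mcf{C}:=W\cap\mbb{R}^m_+$.
Then $\mbf{c}^\top\mbf{y}\ge\delta$ is valid for $(\mbf{b}+W)\cap\mcf{Q}_{qL}(\mbf{A},\mbf{b})$ for some $q\in[\Delta]$.
\end{lemma}
\begin{proof}
For $i\in[m]$, set
\[
r_i:=\inf\{\mbf{c}^\top\mbf{g}:\mbf{g}\in\mcf{C},\ g_i=1\}\in[0,\infty].
\]
Reorder the rows so that $r_1\le\dotsb\le r_m$, and let $f$ be the number of finite $r_i$.
We make three preparations.

First, let $i\le f$, and decompose a minimizer for $r_i$ conformally.
All terms lie in $\mcf{C}$ and have nonnegative cost, so one of them satisfies $g_i>0$ and $\mbf{c}^\top\mbf{g}\le r_ig_i$.
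Hence, there is a vector
\begin{equation}\label{eqRepair}
\mbf{g}^i\in\mcf{C}\cap\Lambda\quad\text{with}\quad g^i_i\ge1\quad\text{and}\quad\mbf{c}^\top\mbf{g}^i\le\Delta r_i.
\end{equation}

Second, for $i\le f$, linear programming duality gives $\mbf{c}^i\in(\mbf{c}+W^\perp)\cap\mbb{R}^m_+$ with $c^i_i\ge r_i$.
Every $\mbf{c}'\in(\mbf{c}+W^\perp)\cap\mbb{R}^m_+$ satisfies $c'_j\le r_j$ for all $j$, because $\mbf{c}^\top\mbf{g}=\mbf{c}'^\top\mbf{g}\ge c'_jg_j$ on $\mcf{C}$.
If $f\ge1$, then we replace $\mbf{c}$ by the average $\mbf{c}'$ of $\mbf{c}^1,\dotsc,\mbf{c}^f$ and add $(\mbf{c}'-\mbf{c})^\top\mbf{b}$ to $\delta$.
This changes neither the cost on $W$ nor the halfspace of $\mbf{b}+W$ under consideration.
Thus, we may assume that
\begin{equation}\label{eqCentral}
r_i/m\le c_i\le r_i\quad\text{for all }i\le f.
\end{equation}

Third, let $i>f$, so that $g_i=0$ on $\mcf{C}$.
By Farkas' lemma, $W^\perp$ contains a nonnegative vector with positive $i$th entry.
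Decomposing it conformally gives $\mbf{p}^i\in W^\perp\cap\{0,\dotsc,\Delta\}^m$ with $p^i_i\ge1$.
Note that $(\mbf{p}^i)^\top\mbf{b}=(\mbf{p}^i)^\top\mbf{y}^\circ\in[0,u^2]$.

Now choose a basis $B$ greedily, scanning the rows in the order $m,m-1,\dotsc,1$.
Row $i$ of $\mbf{A}\mbf{A}_B^{-1}$ is then supported on $B\cap\{i,\dotsc,m\}$.
Set $q:=|\det\mbf{A}_B|$ and $K:=qL$.

For $\mbf{y}\in\mcf{R}_K$ and $i>f$, the integer $(\mbf{p}^i)^\top\mbf{y}$ is nonnegative and congruent to $(\mbf{p}^i)^\top\mbf{b}$ modulo $K$.
As $u^2<K$, it is at least $(\mbf{p}^i)^\top\mbf{b}$.
Equality holds on $\mbf{b}+W$.
Therefore, each point of $(\mbf{b}+W)\cap\mcf{Q}_K(\mbf{A},\mbf{b})$ is a convex combination of points $\mbf{y}\in\mcf{R}_K$ with
\begin{equation}\label{eqTight}
(\mbf{p}^i)^\top\mbf{y}=(\mbf{p}^i)^\top\mbf{b}\quad\text{for all }i>f.
\end{equation}
It suffices to prove $\mbf{c}^\top\mbf{y}\ge\delta$ for such a point $\mbf{y}$.

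\begin{claim}
We may assume that each $i\in[m]$ satisfies $y_i\le2u^2$ or $y_i\ge L/\Delta-2u^2$.
\end{claim}
\begin{cpf}
Suppose that an elementary vector $\mbf{g}$ of $W$ is supported in $\{i:y_i\ge\Delta\}$.
As the cost is nonnegative on $\mcf{C}$, we can choose the sign of $\mbf{g}$ so that $\mbf{c}^\top\mbf{g}\le0$ and $\mbf{g}$ has a negative entry.
Add $\mbf{g}$ to $\mbf{y}$ repeatedly until an entry in its support drops below $\Delta$.
This preserves $\mbf{y}\in\mcf{R}_K$ and~\eqref{eqTight}, does not increase $\mbf{c}^\top\mbf{y}$, and shrinks $\{i:y_i\ge\Delta\}$.
Hence, we may assume that no such $\mbf{g}$ exists, which means that $\{i:y_i<\Delta\}$ contains a basis $B'$.

By Lemma~\ref{lemCramer}(b), applied to $\mbf{y}-\mbf{y}^\circ$,
\[
\mbf{y}\in\mbf{y}^\circ+\mbf{A}\mbf{A}_{B'}^{-1}(\mbf{y}-\mbf{y}^\circ)_{B'}+\frac{K}{|\det\mbf{A}_{B'}|}\,\mbb{Z}^m.
\]
The sum of the first two terms has entries of absolute value at most $u+n\Delta u\le2u^2$, and $K/|\det\mbf{A}_{B'}|\ge L/\Delta$.
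\end{cpf}

Let $j$ be the largest index with $y_j>2u^2$, and set $j:=0$ if there is none.
By~\eqref{eqTight}, we have $y_i\le u^2$ for $i>f$, so $j\le f$.

\begin{claim}
There exists $\mbf{s}\in\mbf{b}+\Lambda$ with $\|\mbf{s}\|_\infty\le3u^3$ and $s_i=y_i$ for all $i>j$.
\end{claim}
\begin{cpf}
A point of $\mbf{b}+W$ is specified by its entries on $B$.
For $i\in B$, let $s_i:=y_i$ if $i>j$, and let $s_i\in\{0,\dotsc,q-1\}$ be the remainder of $y_i$ modulo $q$ otherwise.
As $q$ divides $K$, Lemma~\ref{lemCramer}(a) gives $\mbf{s}_B\in\mbf{b}_B+\mbf{A}_B\mbb{Z}^n$, so $\mbf{s}\in\mbf{b}+\Lambda$.
From $\mbf{s}=\mbf{y}^\circ+\mbf{A}\mbf{A}_B^{-1}(\mbf{s}-\mbf{y}^\circ)_B$, we obtain $\|\mbf{s}\|_\infty\le u+2n\Delta u^2\le3u^3$.

Let $i>j$.
By the greedy choice of $B$, the $i$th entry of $\mbf{A}\mbf{A}_B^{-1}(\mbf{y}-\mbf{s})_B$ is zero.
Lemma~\ref{lemCramer}(b) then shows that $y_i-s_i$ is a multiple of $K/q=L$.
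As $|y_i-s_i|\le5u^3<L$, we conclude that $y_i=s_i$.
\end{cpf}

If $j=0$, then $\mbf{y}=\mbf{s}\in\mcf{R}$, and we are done.
Otherwise, $\mbf{s}+3u^3\sum_{i\le j}\mbf{g}^i$ is nonnegative, so it lies in $\mcf{R}$.
By~\eqref{eqRepair} and the ordering of the rows,
\[
\mbf{c}^\top\mbf{s}\ge\delta-3u^3m\Delta r_j\ge\delta-3u^4r_j.
\]
By~\eqref{eqCentral} and the two claims,
\[
\mbf{c}^\top(\mbf{y}-\mbf{s})\ge c_jy_j-3u^3\sum_{i\le j}c_i\ge r_j\left(\frac Lu-2u^2-3u^4\right)\ge3u^4r_j.
\]
Adding these inequalities gives $\mbf{c}^\top\mbf{y}\ge\delta$.
\qed
\end{proof}

The group underlying $\mcf{Q}_K(\mbf{A},\mbf{b})$ can be exponentially large.
However, the two sides of a separation of small order share only a small subgroup.
This allows a dynamic programming formulation in the style of~\cite{MRC1990}.

\begin{lemma}\label{lemDP}
Let $\mbf{A}\in\mbb{Z}^{m\times n}$ be $\Delta$-modular, let $\mbf{b}\in\mbb{Z}^m$, and let $K\ge\Delta$.
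Given a branch decomposition of width at most $k$, one can construct an extended formulation of $\mcf{Q}_K(\mbf{A},\mbf{b})$ of size in $O(mK^{2k})$, in time polynomial in $K^k$ and the input size.
\end{lemma}
\begin{proof}
Let $\mcf{G}:=\mbb{Z}^m/(\Lambda+K\mbb{Z}^m)$, and write $\langle\mbf{y}\rangle$ for the class of $\mbf{y}$.
For $X\subseteq[m]$, let $\mbf{y}^X$ be obtained from $\mbf{y}$ by setting the entries outside $X$ to zero.
Define
\[
\Sigma_X:=\{\langle\mbf{b}^X+\mbf{z}^X\rangle:\mbf{z}\in\Lambda\}.
\]
Every $\mbf{y}\in\mcf{R}_K$ satisfies $\langle\mbf{y}^X\rangle\in\Sigma_X$, and $\Sigma_{[m]}=\{\langle\mbf{b}\rangle\}$.

We first bound $|\Sigma_X|$ for a node $X$.
Let $\Lambda[X]$ be the lattice of vectors of $\Lambda$ supported in $X$; it has rank $n-\rank(\mbf{A}_{\overline X})$.
Hence, $\Gamma:=\Lambda/(\Lambda[X]+\Lambda[\overline X])$ has rank $\lambda(X)$.
If $\mbf{z}$ represents a torsion element of $\Gamma$, then $\mbf{z}^X\in W$.
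Thus, $\mbf{z}\mapsto\mbf{z}^X+\Lambda$ embeds the torsion subgroup of $\Gamma$ into $(W\cap\mbb{Z}^m)/\Lambda$.
The order of the latter group is the greatest common divisor of the $n\times n$ subdeterminants, so it is at most $\Delta$.
The homomorphism $\mbf{z}\mapsto\langle\mbf{z}^X\rangle$ factors through $\Gamma/K\Gamma$.
Therefore, $|\Sigma_X|\le\Delta K^{\lambda(X)}\le K^k$.

A {\bf choice} at a leaf $i$ is an integer $t\in\{0,\dotsc,K-1\}$ with $\langle t\mbf{e}_i\rangle\in\Sigma_{\{i\}}$, and its {\bf value} is $\langle t\mbf{e}_i\rangle$.
A choice at a node $X$ with children $X'$ and $X''$ is a pair $(\sigma',\sigma'')\in\Sigma_{X'}\times\Sigma_{X''}$ with $\sigma'+\sigma''\in\Sigma_X$.
Its value is $\sigma'+\sigma''$, and it {\bf prescribes} $\sigma'$ for $X'$ and $\sigma''$ for $X''$.
Introduce a nonnegative weight for each choice, denoted by $\mu_{i,t}$ at the leaves, and impose the following constraints:
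\begin{itemize}[leftmargin=*]
\item the weights at the root sum to $1$;
\item for each non-root node $X$ and $\sigma\in\Sigma_X$, the choices at $X$ of value $\sigma$ have the same total weight as the choices at its parent that prescribe $\sigma$ for $X$;
\item $y_i\ge\sum_tt\mu_{i,t}$ for each $i\in[m]$.
\end{itemize}

Each $\mbf{y}\in\mcf{R}_K$ extends to a solution with $0/1$ weights, determined by the remainders of its entries modulo $K$ and the classes $\langle\mbf{y}^X\rangle$.
Conversely, consider any solution.
Pick a choice at the root according to the weights.
Moving down the tree, pick at each node a choice of the prescribed value, with probability proportional to its weight.
By induction, each choice is picked with probability equal to its weight.
The choices at the leaves form a random vector in $\mcf{R}_K$ whose mean is at most $\mbf{y}$.
As $\mcf{R}_K+K\mbb{Z}^m_+=\mcf{R}_K$, it follows that $\mbf{y}\in\mcf{Q}_K(\mbf{A},\mbf{b})$.

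The system has $O(mK^{2k})$ variables and constraints.
Equality in $\mcf{G}$ can be tested with a Hermite normal form, so each $\Sigma_X$ can be enumerated using the columns of $\mbf{A}$ as generators of $\Lambda$.
\qed
\end{proof}

\section{Proofs of Theorems~\ref{thmWidth} and~\ref{thmCorner}}\label{secUpper}

\subsection{A proof of Theorem~\ref{thmCorner}}

The left side is contained in the right side because $\mcf{R}\subseteq\mcf{R}_K$ for all $K$.
Assume to the contrary that a point $\overline{\mbf{y}}$ of the right side is not in $\mcf{Q}(\mbf{A},\mbf{b})$.
The set $\mcf{Q}(\mbf{A},\mbf{b})$ is either empty or a polyhedron with recession cone $W\cap\mbb{R}^m_+$.
Hence, $\overline{\mbf{y}}$ violates an inequality $\mbf{c}^\top\mbf{y}\ge\delta$ that is valid for $\mcf{R}$ and whose left side is nonnegative on $W\cap\mbb{R}^m_+$; take $\mbf{c}=\mbf{0}$ and $\delta=1$ in the empty case.

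The polyhedron $(\mbf{b}+W)\cap\mbb{R}^m_+$ contains $\overline{\mbf{y}}$, so it has a vertex $\mbf{y}^\circ$ minimizing $\mbf{c}^\top\mbf{y}$.
By optimality,
\begin{equation}\label{eqOpt}
\mbf{c}^\top\mbf{g}\ge0\quad\text{for all $\mbf{g}\in W$ such that $g_i\ge0$ whenever $y^\circ_i=0$.}
\end{equation}
Set $u:=m\Delta$ and $T:=\{i:y^\circ_i\le u\}$.

We use the proximity argument of~\cite{CGST1986} to discard the rows outside $T$.
Let $\mbf{y}\in\mbf{b}+\Lambda$ satisfy $\mbf{y}_T\ge\mbf{0}$, and take a conformal decomposition $\mbf{y}-\mbf{y}^\circ=\sum_l\mu_l\mbf{g}^l$.
Each $\mbf{g}^l$ has nonnegative cost by~\eqref{eqOpt}.
The point $\mbf{y}':=\mbf{y}-\sum_l\lfloor\mu_l\rfloor\mbf{g}^l\in\mbf{b}+\Lambda$ lies entrywise between $\mbf{y}^\circ$ and $\mbf{y}$, so $\mbf{y}'_T\ge\mbf{0}$.
Also, $\|\mbf{y}'-\mbf{y}^\circ\|_\infty\le u$, so $\mbf{y}'_{\overline T}\ge\mbf{0}$.
Thus, $\mbf{y}'\in\mcf{R}$ and $\mbf{c}^\top\mbf{y}\ge\mbf{c}^\top\mbf{y}'\ge\delta$.

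The set $T$ contains a basis because $\mbf{y}^\circ$ is a vertex.
Hence, $\mbf{A}_T$ is $\Delta$-modular of rank $n$, and $\mbf{y}\mapsto\mbf{y}_T$ is an affine bijection from $\mbf{b}+W$ to $\mbf{b}_T+\Span(\mbf{A}_T)$.
Use this bijection to rewrite $\mbf{c}^\top\mbf{y}\ge\delta$ in terms of $\mbf{y}_T$.
By~\eqref{eqOpt} and the previous paragraph, the rewritten inequality satisfies the hypotheses of Lemma~\ref{lemSmall} for $\mbf{A}_T$, $\mbf{b}_T$, $\mbf{y}^\circ_T$, and $u$.
However, it is violated by $\overline{\mbf{y}}_T$, which lies in $\mbf{b}_T+\Span(\mbf{A}_T)$ and in $\mcf{Q}_{qL}(\mbf{A}_T,\mbf{b}_T)$ for every $q\in[\Delta]$.
This is a contradiction.
\qed

\subsection{A proof of Theorem~\ref{thmWidth}}

Apply Lemma~\ref{lemDP} with $K=qL\le8m^5\Delta^6$ for each $q\in[\Delta]$.
Use the same variables $\mbf{y}$ in all $\Delta$ systems, and add the equations $\mbf{y}=\mbf{b}-\mbf{A}\mbf{x}$.
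By Theorem~\ref{thmCorner}, the result is an extended formulation of $\mcf{P}_I(\mbf{A},\mbf{b})$.
Its size is in $O(m\Delta(8m^5\Delta^6)^{2k})$.
For fixed $k$, a branch decomposition of width at most $k$ can be found in polynomial time~\cite{OS2007}.
\qed

\section{Lemmas for Theorem~\ref{thmGrid}}\label{secLowerLemmas}

Write $G_N=(V,E)$ with $V=[N]^2$, and suppose that $\mcf{S}_N^\Delta$ has an extended formulation of size $\rho-1$.
A {\bf line} is a row or a column of the grid, viewed as a path.
The distance between two subgraphs is the least distance in $G_N$ between their nodes.

\subsection{Points and inequalities}

Let $\mcf{X}$ be the group of vectors in $\mbb{Z}_\Delta^V$ whose entries sum to $0$.
For $\mbf{x}\in\mcf{X}$, the inequality
\[
\sum_{(vw,t):\ t\ne x_v+x_w}y_{(vw,t)}\ge1
\]
is valid for $\mcf{S}_N^\Delta$, because a perfect matching that violates it has label sum $0$.
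If $F$ is a perfect matching of $G_N$ and the entries of $\mbf{x}'\in\mbb{Z}_\Delta^V$ sum to $1$, then $\{(vw,x'_v+x'_w):vw\in F\}$ gives a point of $\mcf{S}_N^\Delta$.
Let $\alpha_\omega(F,\mbf{x}')$ and $\beta_\omega(\mbf{x})$ be the values of the functions in Lemma~\ref{lemYan} at this point and this inequality.

In what follows, $U$ always denotes a set of nodes on the diagonal $\{(i,i):i\in[N]\}$ with $|U|\equiv1\pmod\Delta$.
No two such nodes are adjacent, so each perfect matching $F$ has exactly $|U|$ edges meeting $U$.
Hence,
\begin{equation}\label{eqSlack}
\sum_{\omega=1}^\rho\alpha_\omega(F,\mbf{x}+\chi^U)\,\beta_\omega(\mbf{x})=|U|-1\quad\text{for all }\mbf{x}\in\mcf{X}.
\end{equation}

We need a perfect matching that depends locally on independent bits.
For $e\in E$, let $\mcf{N}(e)$ be the set of edges at distance at most $7$ from $e$.

\begin{lemma}\label{lemLocal}
There is a map $\mbf{s}\mapsto F(\mbf{s})$ from $\mbb{Z}_2^E$ to the perfect matchings of $G_N$ such that, for each $e\in E$, the event $e\in F(\mbf{s})$ depends only on the entries of $\mbf{s}$ in $\mcf{N}(e)$ and holds for some $\mbf{s}$.
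\end{lemma}
\begin{proof}
Let $F_0$ be the perfect matching that joins $(2a-1,j)$ to $(2a,j)$ for all $a$ and $j$.
For $e\in F_0$, set $O_e:=\varnothing$.
Every other edge $e$ lies on an $F_0$-alternating cycle $O_e$ whose nodes are within distance $2$ of $e$.
Indeed, if $e$ joins $(i,j)$ to $(i,j+1)$, then take the $4$-cycle through $e$ and the edges of $F_0$ at its ends.
If $e$ joins $(2a,j)$ to $(2a+1,j)$, then take the boundary of $\{2a-1,\dotsc,2a+2\}\times\{j,j'\}$, where $|j-j'|=1$.

Call $e$ active if $s_e=1$ and $s_f=0$ for every other edge $f$ within distance $4$ of $e$.
The cycles of distinct active edges are node-disjoint.
Let $F(\mbf{s})$ be the symmetric difference of $F_0$ and these cycles.
Whether $e\in F(\mbf{s})$ depends only on which edges within distance $2$ of $e$ are active, and hence only on the entries in $\mcf{N}(e)$.
Finally, $e\in F(\chi^{\{e\}})$.
\qed
\end{proof}

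\subsection{Averaging over cells}

Give $\Omega:=\mbb{Z}_2^E\times\mbb{Z}_2^E\times\mcf{X}$ the uniform distribution, and write its points as $\xi=(\mbf{s},\mbf{h},\mbf{x})$.
An edge $e$ is {\bf free} if $h_e=1$.
It is {\bf firm} if $e\in F(\mbf{s})$ and no edge of $\mcf{N}(e)$ is free.
For each edge $e=vw$, fix an order of its ends and set $\mbf{d}_e:=\mbf{e}_v-\mbf{e}_w\in\mcf{X}$.

A {\bf move} at a free edge $e$ changes $s_e$.
A move at a firm edge $e$ adds a multiple of $\mbf{d}_e$ to $\mbf{x}$.
By Lemma~\ref{lemLocal}, moves do not change which edges are free or firm.
The {\bf cell} of $\xi$ is the set of points reachable from $\xi$ by moves.
The cells partition $\Omega$.
As the firm edges form a matching, each cell is a product set with one coordinate in $\mbb{Z}_2$ for each free edge and one coordinate in $\mbb{Z}_\Delta$ for each firm edge.

Define $\mbf{p}_U(\xi)\in\mbb{R}^\rho_+$ by
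\[
\mbf{p}_U(\xi)_\omega:=\alpha_\omega(F(\mbf{s}),\mbf{x}+\chi^U)\,\beta_\omega(\mbf{x}),
\]
and let $\mbf{P}_U(\xi)$ be the average of $\mbf{p}_U$ over the cell of $\xi$.
By~\eqref{eqSlack}, the entries of each of these vectors sum to $|U|-1$.
A move at a firm edge does not change the first factor, because it preserves $x_v+x_w$ for all $vw\in F(\mbf{s})$.
A move at a free edge does not change the second factor.
Therefore,
\begin{equation}\label{eqProduct}
\mbf{P}_U(\mbf{s},\mbf{h},\mbf{x})_\omega=\overline\alpha_\omega(\mbf{s},\mbf{h},\mbf{x}+\chi^U)\ \overline\beta_\omega(\mbf{s},\mbf{h},\mbf{x}).
\end{equation}
Here, $\overline\alpha_\omega(\mbf{s},\mbf{h},\mbf{x}')$ is the average of $\alpha_\omega(F(\mbf{s}),\mbf{x}')$ over the free coordinates, and $\overline\beta_\omega(\mbf{s},\mbf{h},\mbf{x})$ is the average of $\beta_\omega(\mbf{x})$ over the firm coordinates.
Neither function depends on $U$.

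For a line $\ell$, let $E_\ell$ be the union of $\mcf{N}(e)$ over the edges $e$ of $\ell$, and let $E^+_\ell$ be the union of $\mcf{N}(e)$ over $e\in E_\ell$.
Let $\mbf{P}^\ell_U(\xi)$ be the average of $\mbf{p}_U$ over the points reachable from $\xi$ by moves at edges outside $E^+_\ell$.
Set
\[
\varepsilon_U(\ell):=\mbb{E}\,\|\mbf{P}^\ell_U(\xi)-\mbf{P}_U(\xi)\|_1.
\]

\begin{lemma}\label{lemLines}
If $|U|=\Delta+1$, then $\sum_\ell\varepsilon_U(\ell)\le18\Delta\sqrt{N\ln\rho}$, where $\ell$ ranges over all $2N$ lines.
\end{lemma}
\begin{proof}
Both ends of each edge in $E^+_\ell$ are within distance $16$ of $\ell$.
Group the lines into $80$ classes by their direction and their position modulo $40$.
Within a class, the sets $E^+_\ell$ are disjoint.

Fix a class and a cell.
Draw $\xi$ uniformly from the cell, and then draw $\omega$ from the distribution $\mbf{p}_U(\xi)/\Delta$.
Let $Z_\ell$ consist of the coordinates of $\xi$ in the cell that are indexed by $E^+_\ell$.
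These variables are independent as $\ell$ ranges over the class.
Moreover, $\law(\omega)=\mbf{P}_U(\xi)/\Delta$ and $\law(\omega\mid Z_\ell)=\mbf{P}^\ell_U(\xi)/\Delta$.
Apply Lemma~\ref{lemInfo}, average over the cells, and sum over the classes.
By Jensen's inequality, we obtain $\sum_\ell\varepsilon_U(\ell)^2\le160\Delta^2\ln\rho$.
The result follows from the Cauchy--Schwarz inequality.
\qed
\end{proof}

\subsection{Translating along a line}

For a bijection $\varphi$ of $\Omega$, define
\[
\cost_U(\varphi):=\mbb{E}\,\|\mbf{P}_U(\varphi(\xi))-\mbf{P}_U(\xi)\|_1.
\]
Bijections preserve the uniform distribution, so $\cost_U(\varphi\circ\psi)\le\cost_U(\varphi)+\cost_U(\psi)$.
A bijection that keeps each point in its cell has cost $0$.
For $\mbf{d}\in\mcf{X}$, let $\tau_{\mbf{d}}(\mbf{s},\mbf{h},\mbf{x}):=(\mbf{s},\mbf{h},\mbf{x}+\mbf{d})$.
The important feature of the next bound is that it does not grow with the length of the line.

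\begin{lemma}\label{lemTransport}
There is an absolute constant $C$ such that $\cost_U(\tau_{\mbf{d}})\le C\varepsilon_U(\ell)$ whenever $\mbf{d}\in\mcf{X}$ is supported on a line $\ell$.
\end{lemma}
\begin{proof}
Write $\varepsilon:=\varepsilon_U(\ell)$.
The vector $\mbf{P}^\ell_U$ does not depend on the entries of $\mbf{h}$ in $E_\ell$.
Indeed, these entries affect neither $\mbf{p}_U$ nor which edges outside $E^+_\ell$ are free or firm.
By the triangle inequality, adding a fixed vector supported in $E_\ell$ to $\mbf{h}$ costs at most $2\varepsilon$.

Next, let $\mbf{t}\in\mbb{Z}_2^E$ be supported in $E_\ell$.
The bijection $\psi$ that adds $t_e$ to $s_e$ for every free edge $e$ has cost $0$.
Apply $\psi$, add $\chi^{E_\ell}$ to $\mbf{h}$, apply $\psi$ again, and add $\chi^{E_\ell}$ to $\mbf{h}$ again.
The net effect is to add $\mbf{t}$ to $\mbf{s}$.
Consequently, each translation of $(\mbf{s},\mbf{h})$ supported in $E_\ell$ costs at most $6\varepsilon$.

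As $\ell$ is a path and the entries of $\mbf{d}$ sum to $0$, we can write $\mbf{d}=\sum_e\mu_e\mbf{d}_e$, where $e$ ranges over the edges of $\ell$ and $\mu_e\in\mbb{Z}_\Delta$.
Group these edges into $20$ classes by their position modulo $20$.
Fix a class $J$; the sets $\mcf{N}(e)$ with $e\in J$ are disjoint.
Let $\kappa$ be an absolute upper bound on $4^{|\mcf{N}(e)|}$.
For $e\in J$, list all translations of $(\mbf{s},\mbf{h})$ supported in $\mcf{N}(e)$ as $\theta_{e,1},\dotsc,\theta_{e,\kappa}$, allowing repetitions.
Let $\theta_i$ be the composition of the $\theta_{e,i}$ over $e\in J$.
It is an involution of cost at most $6\varepsilon$.

By Lemma~\ref{lemLocal}, for each $(\mbf{s},\mbf{h})$ and $e\in J$, there is an index $i$ such that $e$ is firm for $\theta_i(\mbf{s},\mbf{h})$.
Let $J_i(\mbf{s},\mbf{h})$ be the set of $e\in J$ for which $i$ is the least such index.
Define the bijection
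\[
\varphi_i(\mbf{s},\mbf{h},\mbf{x}):=\Big(\mbf{s},\ \mbf{h},\ \mbf{x}+\sum_{e\in J_i(\mbf{s},\mbf{h})}\mu_e\mbf{d}_e\Big).
\]
The bijection $\theta_i\circ\varphi_i\circ\theta_i$ only performs moves at firm edges, so it has cost $0$.
Thus, $\cost_U(\varphi_i)\le12\varepsilon$.
Composing the maps $\varphi_i$ over all $i\in[\kappa]$ and all classes $J$ gives $\tau_{\mbf{d}}$.
Hence, $C:=240\kappa$ suffices.
\qed
\end{proof}

\section{A proof of Theorem~\ref{thmGrid}}\label{secLower}

Split the diagonal into $2\Delta+1$ parts of equal size, indexed by $\mbb{Z}_{2\Delta+1}$, and choose a node $v_j$ from part $j$.
Set
\[
U:=\{v_j:j\in\mbb{Z}_{2\Delta+1}\},\quad I_j:=\{v_{j+1},\dotsc,v_{j+\Delta}\},\quad U_j:=U\setminus I_j,\quad\mbf{d}^j:=\chi^{I_j}.
\]
Note that $|U_j|=\Delta+1$ and $\mbf{d}^j\in\mcf{X}$.

\begin{claim}
For every choice of the nodes $v_j$,
\begin{equation}\label{eqGap}
\sum_{j\in\mbb{Z}_{2\Delta+1}}\ \sum_{t\in\mbb{Z}_\Delta}\cost_{U_j}(\tau_{t\mbf{d}^j})\ge\Delta.
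\end{equation}
\end{claim}
\begin{cpf}
Given $\xi=(\mbf{s},\mbf{h},\mbf{x})$, $\omega\in[\rho]$, and $j$, define
\[
a_t:=\overline\alpha_\omega(\mbf{s},\mbf{h},\mbf{x}+\chi^{U_j}+t\mbf{d}^j)
\quad\text{and}\quad
b_t:=\overline\beta_\omega(\mbf{s},\mbf{h},\mbf{x}+t\mbf{d}^j)
\quad\text{for }t\in\mbb{Z}_\Delta.
\]
Say that $j$ is {\bf open} at $(\xi,\omega)$ if all $2\Delta$ of these numbers are positive.
Set
\[
w_j:=\mbb{E}\sum_{\omega:\ j\text{ is open at }(\xi,\omega)}\mbf{P}_U(\xi)_\omega.
\]

The indices $j$ and $j+\Delta$ cannot both be open.
Indeed, $U_j=I_{j+\Delta}\cup\{v_j\}$, so~\eqref{eqProduct} and~\eqref{eqSlack} give
\[
\overline\alpha_\omega(\mbf{s},\mbf{h},\mbf{x}+\chi^{U_j})\ \overline\beta_\omega(\mbf{s},\mbf{h},\mbf{x}+\mbf{d}^{j+\Delta})
=\mbf{P}_{\{v_j\}}(\mbf{s},\mbf{h},\mbf{x}+\mbf{d}^{j+\Delta})_\omega=0.
\]
Thus, the set of open indices is disjoint from its shift by $\Delta$, and it has at most $\Delta$ elements.
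The entries of $\mbf{P}_U(\xi)$ sum to $2\Delta$, so
\begin{equation}\label{eqUpperMass}
\sum_jw_j\le2\Delta^2.
\end{equation}

On the other hand,~\eqref{eqProduct} gives
\[
\mbf{P}_U(\tau_{t\mbf{d}^j}(\xi))_\omega=a_{t+1}b_t
\quad\text{and}\quad
\mbf{P}_{U_j}(\tau_{t\mbf{d}^j}(\xi))_\omega=a_tb_t.
\]
By the inequality of arithmetic and geometric means,
\[
\frac1\Delta\sum_{t\in\mbb{Z}_\Delta}a_{t+1}b_t\ge\Big(\prod_{t\in\mbb{Z}_\Delta}a_tb_t\Big)^{1/\Delta}\ge\min_ta_tb_t.
\]
The minimum is zero unless $j$ is open, and whether $j$ is open is invariant under $\tau_{\mbf{d}^j}$.
Averaging the definition of $w_j$ over the maps $\tau_{t\mbf{d}^j}$ therefore gives
\begin{align*}
w_j\ge\mbb{E}\sum_\omega\min_ta_tb_t
&\ge\mbb{E}\sum_\omega\Big(a_0b_0-\sum_t|a_tb_t-a_0b_0|\Big)\\
&=\Delta-\sum_t\cost_{U_j}(\tau_{t\mbf{d}^j}).
\end{align*}
Summing over the $2\Delta+1$ indices $j$ and using~\eqref{eqUpperMass} proves~\eqref{eqGap}.
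\end{cpf}

Now choose the nodes $v_j$ independently and uniformly from their parts.
As $|I_j|=\Delta$, we have $t\mbf{d}^j=\sum_{v\in I_j}t(\mbf{e}_v-\mbf{e}_{v_{j+1}})$.
Split each summand at the node where the row of $v$ meets the column of $v_{j+1}$.
This writes $t\mbf{d}^j$ as a sum of $2\Delta$ vectors of $\mcf{X}$, each supported on the row or the column of a node of $I_j$.

The nodes of $I_j$ are independent of $U_j$.
Hence, conditionally on $U_j$, each of these $2\Delta$ lines equals any given line with probability at most $(2\Delta+1)/N$.
By Lemmas~\ref{lemLines} and~\ref{lemTransport}, the expectation of $\cost_{U_j}(\tau_{t\mbf{d}^j})$ is at most
\[
2\Delta\cdot C\cdot\frac{2\Delta+1}{N}\cdot18\Delta\sqrt{N\ln\rho}.
\]
Taking expectations in~\eqref{eqGap}, we obtain
\[
1\le36C\Delta^2(2\Delta+1)^2\sqrt{\frac{\ln\rho}{N}}.
\]
Therefore, $\ln\rho\in\Omega(N)$ for fixed $\Delta$.
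\qed

\section{A proof of Theorem~\ref{thmMain} and the corollaries}\label{secMain}

\subsection{A proof of Theorem~\ref{thmMain}}

Suppose that $M(H)\notin\mcf{M}$ for a planar graph $H$.
Among equal rows of $\mbf{A}$, keep only one with the smallest right-hand side.
The polyhedron is unchanged, the row matroid stays in $\mcf{M}$, and now $m\in O(n^2\Delta^2)$ by the bound of Lee et al.~\cite{LPSX2022} on the number of distinct rows of a $\Delta$-modular matrix.
Let $p>\Delta$ be a prime.
An $n\times n$ subdeterminant of $\mbf{A}$ vanishes if and only if it vanishes modulo $p$, so $M(\mbf{A}^\top)$ is representable over the field with $p$ elements.
By Theorem~\ref{thmGGW}, its branch-width is bounded in terms of $H$ and $\Delta$.
Theorem~\ref{thmWidth} now proves \emph{(i)}.

For \emph{(ii)}, orient $G_N^\Delta$ from one side of its bipartition to the other.
Let the columns of $\mbf{A}_0\in\mbb{Z}^{m\times n}$ be the signed fundamental cycles of a spanning tree.
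Here, $m=2\Delta N(N-1)$ and $n=m-N^2+1$.
The matrix $\mbf{A}_0$ is totally unimodular, and its columns generate the lattice of integer circulations.
Its row matroid is the cographic matroid of $G_N^\Delta$, which is the graphic matroid of the planar dual and so belongs to $\mcf{M}$.

The circulation $\mbf{e}_{(e,1)}-\mbf{e}_{(e,0)}$ has label sum $1$.
Hence, the integer circulations with label sum $0$ form a sublattice of index $\Delta$.
This sublattice equals $\mbf{A}\mbb{Z}^n$ for $\mbf{A}:=\mbf{A}_0\mbf{T}$, where $\mbf{T}\in\mbb{Z}^{n\times n}$ and $|\det\mbf{T}|=\Delta$.
Thus, $\mbf{A}$ is strictly $\Delta$-modular and has the same row matroid as $\mbf{A}_0$.
Let $\mbf{b}$ be the characteristic vector of a perfect matching with label sum $1$.
Then $\mcf{R}$ consists of the characteristic vectors of all such matchings, so $\mcf{Q}(\mbf{A},\mbf{b})=\mcf{S}_N^\Delta$.
As $n\in\Theta(N^2)$, Theorem~\ref{thmGrid} proves \emph{(ii)}.
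\qed

\begin{remark}
If $\mbf{A}$ is strictly $\Delta$-modular, then its row matroid is regular, and we can apply Theorem~\ref{thmGGW} over the field with two elements.
In this case, the size in Theorem~\ref{thmMain}\emph{(i)} is polynomial in both $n$ and $\Delta$, with an exponent that depends only on $H$.
\hfill$\diamond$
\end{remark}

\subsection{A proof of Corollary~\ref{corFlows}}

We may assume that there are at least two flows as in the statement; let $\mbf{z}^\circ$ be one of them.
Let the columns of $\mbf{A}'$ be a basis of the lattice of integer circulations with label sum $0$.
This lattice has index at most $\Delta$ among all integer circulations.
As above, $\mbf{A}'$ is $\Delta$-modular, and its row matroid is the cographic matroid of $H$.
The flows in question are the vectors $\mbf{z}^\circ+\mbf{A}'\mbf{x}$ with $\mbf{x}$ integral that obey the arc bounds.
These bounds form a system whose rows are those of $\mbf{A}'$ and $-\mbf{A}'$.

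The branch-width of $M(H)$ is at most $k+1$; see~\cite{HW2006}.
Duality preserves branch-width, and adding parallel elements cannot raise it above the larger of its old value and $2$.
Hence, Theorem~\ref{thmWidth} applies.
\qed

\subsection{A proof of Corollary~\ref{corExact}}

We follow the reduction in~\cite{JSY2023}.
Replace each edge $(e,t)$ of $G_N^2$ by a path with three edges.
Color the first edge of the path red if $t=1$, and color all other edges blue.
The resulting graph is simple, planar, and bipartite, and it has $\Theta(N^2)$ nodes.
Keeping only the coordinates of the first edges projects the convex hull of its perfect matchings with an odd number of red edges onto $\mcf{S}_N^2$.
This hull is the convex hull of the union of $O(N^2)$ polytopes, one for each odd number of red edges.
By Balas's theorem on unions of polytopes~\cite{B1985} and Theorem~\ref{thmGrid}, one of them requires size $2^{\Omega(N)}$.
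\qed

\section{Necessity of the bounds}\label{secNecessity}

\subsection{Necessity of a growing modulus}

The number $L$ in Theorem~\ref{thmCorner} cannot be replaced by a function of $\Delta$, even under \ref{C1}--\ref{C3}.
Take a directed cycle of length $h$, and replace its $i$th arc by a red arc $r_i$ and a parallel blue arc $b_i$.
Let $\Lambda$ be the lattice of integer circulations with even total flow on the red arcs, and let $\mbf{b}:=\mbf{e}_{r_1}-\mbf{e}_{b_1}$.
Here, $\Delta=2$ and $m=2h$.

Each point of $\mcf{R}$ is a nonzero nonnegative integer circulation, so its entries sum to at least $h$.
Each vector $\mbf{e}_{r_i}+(K-1)\mbf{e}_{b_i}$ lies in $\mcf{R}_K$.
The average of these $h$ vectors is a circulation whose entries sum to $K$.
Taking $K=2L$ and noting that $\mcf{R}_{2L}\subseteq\mcf{R}_L$, we see that the equation in Theorem~\ref{thmCorner} fails whenever $L<m/4$.

\subsection{The size of the formulations}

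A bound on the subdeterminants is needed in Theorem~\ref{thmWidth}.
The natural constraint matrix of a $0/1$ knapsack problem has a row matroid of branch-width at most $2$, yet some knapsack polytopes require size $2^{\Omega(\sqrt n)}$; see~\cite{PV2013}.

The exponent in Theorem~\ref{thmMain}\emph{(ii)} is best possible up to a logarithmic factor.
Indeed, the matroid of a planar graph of rank $n$ has branch-width in $O(\sqrt n)$; see~\cite{HW2006,LT1979}.
For this class and fixed $\Delta$, Theorem~\ref{thmWidth} gives size $2^{O(\sqrt n\log n)}$ for every right-hand side.

We do not know whether the degree of the polynomial in Theorem~\ref{thmMain}\emph{(i)} must depend on the class.
In particular, we leave open whether branch-width $k$ allows formulations of size $f(k,\Delta)\cdot n^{O(1)}$ for some function $f$.

\end{document}
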